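# Plantwise Near-Optimal Memoryless Control under Saturating Actuators in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the plant $\dot\sigma=B\,\mathrm{sat}(u)$ with at least three states, where $B$ is constant, unknown, and lies in a polytope of full-row-rank matrices. For each plant, we determine the infimum of the reaching time over all memoryless time-invariant laws that globally stabilize the whole polytope. We prove that a single law, smooth outside the origin, comes within any factor $1+\varepsilon$ of this infimum for all plants and all initial states at once. For square plants, and for polytopes whose dimension is below the number of states, the infimum equals the minimum time of a controller that knows $B$. For square plants, the result extends to every compact uncertainty set that can be globally stabilized without memory, and these sets are characterized. The results are existence theorems and do not bound the complexity of the law.

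## I. Introduction

Unit vector control (UVC) drives a multivariable sliding variable to zero in finite time without exact knowledge of the input matrix $B$. In the absence of saturation, the classical requirement on the gain $K$ is that $BK$ be Hurwitz [4]. For polytopic uncertainty, gains and reaching time bounds are obtained from linear matrix inequalities in [2], [3]. Vitório et al. [1] added saturating actuators. They asked how convergence can be secured under saturation, and from which states it can be guaranteed within a prescribed time.

These designs give sufficient conditions based on one Lyapunov function for the entire polytope, so their time bound is dictated by the slowest plant. Since $B$ is constant, one would like each plant to converge as fast as it could if it were known. Constant uncertainty is usually exploited through memory, as in adaptation or switching with monitoring functions [5]. Memory is known to enlarge the class of simultaneously stabilizable linear systems in several settings [7], [8], although it does not help against arbitrary switching [9].

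For nonlinear memoryless feedback, the closest work known to us is that of Ho-Mock-Qai and Dayawansa, presented in [6]. It gives non-asymptotic stability of countable families and asymptotic stability of certain planar pairs, and uses time-varying feedback for larger families.

This paper shows that, with at least three states, a memoryless law can serve each plant individually. The law varies on very fine spatial scales. Different plants are drawn into different parts of this structure, and so receive different average inputs. The contributions, all for $n\ge3$ states and constant $B$, are:

- The exact optimal reaching time of memoryless control for each plant in a full-row-rank polytope, together with one law that is nearly optimal for all of them (Theorem 2).
- The exact loss relative to knowing $B$. It comes only from inputs that some plant maps to zero, and it vanishes for square plants.
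- A necessary and sufficient condition for the same near-optimality on a compact, possibly nonconvex, set of square matrices (Theorem 3).

Three ingredients are adapted from earlier work. Lemma 4 is a one-dimensional convex integration step in the sense of Gromov [12]. The approximation argument in Step 2 of Lemma 1 follows the von Neumann–Jewett form of the Stone–Weierstrass theorem [13]. The necessity of the homotopy condition in Theorem 3 uses the argument of Krasnosel'skiĭ and Zabreĭko [10], whose parametric version appears in [11].

**Outline.** Section II states the problem. Section III contains the theorems and proofs. Section IV works out three examples, and Section V concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or the induced norm, and $\mathbb S$ is the unit sphere of $\mathbb R^n$. The convex hull is denoted by $\mathrm{co}$. For $z\in\mathbb R^n$, $z_{(i)}$ is its $i$-th entry and $\bar z\in\mathbb R^{n-1}$ consists of its first $n-1$ entries. Lines and hyperplanes are affine.

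## II. Problem Formulation

Consider
$$\dot\sigma=B\,\mathrm{sat}(u),\qquad \sigma\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $B$ is a constant unknown element of a nonempty compact set $\mathcal B$. The map $\mathrm{sat}$ is the projection onto the box $\mathcal U=\{u:|u_{(i)}|\le u_i^{\max}\}$, with $u_i^{\max}>0$.

A *memoryless law* is a measurable map $u=\kappa(\sigma)$. Solutions are taken in the sense of Filippov [14]: they satisfy $\dot\sigma\in B\mathcal F(\sigma)$, where $\mathcal F$ is the Filippov regularization of $\mathrm{sat}\circ\kappa$. The law is *admissible* if the origin is globally asymptotically stable for every $B\in\mathcal B$. This includes every robustly stabilizing law $K\sigma/\|\sigma\|$, since for such laws local stability is global by scaling. The reaching time $T_r(\sigma_0,B)\in[0,\infty]$ is the supremum, over solutions from $\sigma_0$, of the first time at the origin.

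If $B$ is known and has full row rank, the minimum time is attained by a constant input and equals
$$T^\circ(\sigma,B)=\min\{T\ge0:\sigma\in TB\,\mathcal U\}.$$
Define also
$$\mathcal N=\{u:Bu\ne0\ \text{for all }B\in\mathcal B\},\qquad \mathcal W=\overline{\mathrm{co}}\,(\mathcal U\cap\mathcal N),$$
$$T^\star(\sigma,B)=\min\{T\ge0:\sigma\in TB\,\mathcal W\}.$$
The set $\mathcal N$ is an open symmetric cone. If it is nonempty and all matrices have full row rank, then $0\in\mathrm{int}(B\mathcal W)$, and $T^\star$ is finite and continuous.

**Problem 1.** For each pair $(\sigma_0,B)$, find the infimum of $T_r(\sigma_0,B)$ over admissible laws. Decide whether one law can approach all these infima simultaneously.

We call a law *scale-periodic* if it takes values in $\mathcal U$, is smooth outside the origin, and satisfies $\kappa(2\sigma)=\kappa(\sigma)$. Such a law is a UVC $K(\sigma)\sigma/\|\sigma\|$ with the bounded state-dependent gain $K(\sigma)=\kappa(\sigma)\sigma^\top/\|\sigma\|$.

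Positive scaling of $B$ only rescales time. We therefore work with $\hat{\mathcal B}=\{B/\|B\|:B\in\mathcal B\}$.

## III. Main Results

Throughout this section $n\ge3$, except in Remark 2.

### A. Preliminary results

Let $X$ be a compact metric space, and let $C$ be a compact convex set with nonempty interior in a Euclidean space. We think of $b\in X$ as a plant and $c\in C$ as an input.

Let $\mu$ be a Borel probability measure on $X$, and let $h_0,h_1:X\to\mathbb R^n$ be measurable. Let $H\subset\mathbb R^{n-1}$ be a hyperplane that, for almost every $b$, contains neither $\bar h_0(b)$ nor $\bar h_1(b)$. The *capture* of $(h_0,h_1)$ by $H$ is the following function of $b$. Its value is the point $z\in[h_0(b),h_1(b)]$ with $\bar z\in H$ if there is one, and $h_0(b)$ otherwise.

**Lemma 1.** *Let $f:C\times X\to\mathbb R^n$ be continuous. Assume that the maps $\bar f(c,\cdot)$ separate the points of $X$, and that $\{c:\bar f(c,b)\in L\}$ is Lebesgue null for every $b$ and every line $L$. Let $\mathcal K\subset L^2(\mu;\mathbb R^n)$ be closed, convex, uniformly bounded and closed under captures, and let it contain every $f(c,\cdot)$. Then some $h\in\mathcal K$ satisfies*
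$$h_{(n)}(b)\le\min_{c\in C}f_{(n)}(c,b)\quad\text{for almost every }b.$$

*Proof.* For $h_0,h_1\in\mathcal K$, let $L(b)$ be the line through $\bar h_0(b)$ and $\bar h_1(b)$, where these differ.

*Step 1: selection by lines.* We claim that, for every continuous function $\chi$ from the space of lines to $[0,1]$,
$$h_0+\chi(L)(h_1-h_0)\in\mathcal K,\tag{2}$$
where $\chi(L)$ is read as $0$ if $\bar h_0=\bar h_1$. Since $\chi=\int_0^1\mathbf 1_{\{\chi>s\}}ds$ and $\mathcal K$ is closed and convex, it suffices to treat the indicator of an open set of lines.

Let $\mathcal P$ be the open set of pairs of distinct points that span one of those lines, and let $E=\{b:(\bar h_0,\bar h_1)(b)\in\mathcal P\}$. By weak compactness, choose $\lambda$ maximizing $\int\lambda\,d\mu$ subject to
$$0\le\lambda\le\mathbf 1_E,\qquad h:=h_0+\lambda(h_1-h_0)\in\mathcal K.$$
Suppose $\lambda\ne\mathbf 1_E$. Then the distribution of $(\bar h,\bar h_1)$ has a support point $(z_0,z_1)\in\mathcal P$. Let $S$ be the open segment between $z_0$ and $z_1$.

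The closed segment of a pair outside $\mathcal P$ cannot contain $S$. Hence some hyperplane through a point of $S$ misses it. After a slight tilt, this hyperplane crosses $S$ transversally. The pairs outside $\mathcal P$ that respect the uniform bound on $\mathcal K$ form a compact set. So there are hyperplanes $H_1,\dots,H_J$ crossing $S$ transversally such that the segment of each of these pairs misses at least one of them.

These properties survive small translations. We may thus assume that the crossing points are distinct and are ordered from $z_1$ towards $z_0$. Put $h^0=h_1$, and let $h^j$ be the capture of $(h,h^{j-1})$ by $H_j$, translating $H_j$ slightly so that the capture is defined.

Each $h^j$ lies on $[h,h_1]$. If $(\bar h,\bar h_1)(b)\notin\mathcal P$, then $h^J(b)=h(b)$. If that pair is near $(z_0,z_1)$, then $\bar h^J(b)\in H_J$, so $h^J(b)\ne h(b)$. The latter event has positive measure, contradicting maximality. This proves (2).

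*Step 2: multipliers.* Assume $\bar h_0\ne\bar h_1$ almost everywhere. Let $\mathcal K_0$ consist of the $a\in\mathcal K$ that lie on $[h_0,h_1]$ almost everywhere. Let $\mathcal M$ consist of the measurable $\nu:X\to[0,1]$ such that
$$a+\nu(a'-a)\in\mathcal K_0\quad\text{for all }a,a'\in\mathcal K_0.$$
The set $\mathcal M$ is closed in $L^2$ and contains the constants in $[0,1]$. If it contains $\nu,\nu_0,\nu_1$, it contains $(1-\nu)\nu_0+\nu\nu_1$. Iterating this operation produces every Bernstein polynomial, with coefficients in $[0,1]$, in finitely many elements of $\mathcal M$. By approximation, $\mathcal M$ contains all $[0,1]$-valued functions measurable for the completed sigma-algebra $\Sigma$ that it generates.

Let $\Pi(b)$ be the orthogonal projection whose kernel is the direction of $L(b)$, and let $o(b)$ be the point of $L(b)$ nearest the origin. Both are $\Sigma$-measurable by (2). We claim that
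$$\Pi\bar h\ \text{ is }\Sigma\text{-measurable for every }h\in\mathcal K.\tag{3}$$

Fix $a,a'\in\mathcal K_0$, $\omega\in\mathbb R^{n-1}$, $s,s'\in\mathbb R$ and $\delta\in(0,1)$. Put $\chi(s)=(1+\cos s)/2$. By (2),
$$a''=a+\chi(\omega^\top o/\delta+s)(a'-a)\in\mathcal K.$$
Both $(1-\delta)a+\delta h$ and $(1-\delta)a''+\delta h$ belong to $\mathcal K$. Where they differ, their line is parallel to $L$ and has nearest point $o+\delta(\Pi\bar h-o)$. Write $\Delta=\omega^\top(\Pi\bar h-o)+s'$. A second use of (2) shows that $\mathcal K$ contains
$$(1-\delta)a+\delta h+(1-\delta)\,\chi(\omega^\top o/\delta+s)\,\chi(\omega^\top o/\delta+s+\Delta)\,(a'-a).$$
Average over $s\in[0,2\pi]$ and let $\delta\to0$. This gives $\frac14+\frac18\cos\Delta\in\mathcal M$. Since $\omega$ and $s'$ are arbitrary, (3) follows.

*Step 3: all functions are multipliers.* By the null-set assumption and Fubini's theorem, there are $c,c'$ such that $g=f(c',\cdot)-f(c,\cdot)$ has $\Pi\bar g\ne0$ almost everywhere. Let $\mathcal M',\Sigma',\Pi'$ be the objects of Step 2 for the pair $f(c,\cdot),f(c',\cdot)$.

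For $\nu\in\mathcal M'$ we have $f(c,\cdot)+\nu g\in\mathcal K$. By (3), both $\nu\Pi\bar g$ and $\Pi\bar g$ are $\Sigma$-measurable, and hence so is $\nu$. Thus $\Sigma'\subset\Sigma$. The kernels of $\Pi$ and $\Pi'$ are different, so
$$\bar h=(\Pi+\Pi')^{-1}(\Pi\bar h+\Pi'\bar h)$$
is $\Sigma$-measurable for every $h\in\mathcal K$. Continuous functions that separate the points of $X$ generate its Borel sets. Therefore $\mathcal M$ contains every measurable $\nu:X\to[0,1]$.

Finally, let $h_0$ minimize $\int h_{(n)}d\mu$ over $\mathcal K$. For almost every $c$, the function $h_1=f(c,\cdot)$ satisfies $\bar h_1\ne\bar h_0$ almost everywhere. We may then replace $h_0$ by $h_1$ on any measurable set without leaving $\mathcal K$. Minimality gives $h_{0(n)}\le f_{(n)}(c,\cdot)$ almost everywhere. Taking a countable dense set of such $c$ finishes the proof. ∎

The next lemma is the central selection result. If each plant has some input of negative cost, then one function of the state serves all plants on average. For $F:C\times X\to\mathbb R^n$, consider the conditions:

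- **(S1)** If $b\ne b'$, then $F(c,b)$ and $F(c,b')$ are linearly independent for some $c$.
- **(S2)** For every $b$ and every two-dimensional subspace, the set of $c$ for which $F(c,b)$ lies in that subspace is null.

**Lemma 2.** *Let $F:C\times X\to\mathbb R^n$ and $\ell:C\times X\to\mathbb R$ be continuous and uniformly Lipschitz in $c$. Assume (S1), (S2), and that $e^\top F$ never vanishes for some vector $e$. If $\min_c\ell(c,b)<0$ for every $b$, then there are a globally Lipschitz map $c:\mathbb R^n\to C$ and a constant $A$ such that*
$$\int_{\tau_1}^{\tau_2}\ell(c(x(\tau)),b)\,d\tau\le A\tag{4}$$
*for all $b$, all solutions of $x'=F(c(x),b)$, and all $\tau_1\le\tau_2$.*

*Proof.* Choose linear coordinates $x=(y,t)$ with $t=e^\top x$, and put
$$f=\big(\bar F/F_{(n)},\ \ell/|F_{(n)}|\big).$$
By (S1) and (S2), $f$ satisfies the assumptions of Lemma 1.

Call a globally Lipschitz map $c:\mathbb R^n\to C$ a *pattern*. Its orbits are the graphs of the solutions of $dy/dt=\bar f(c(y,t),b)$. The integral in (4) is the integral of $f_{(n)}$ over the $t$-interval swept by the orbit. Define
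$$D_T(c,b,z)=\sup\Big\|\int_s^{s+T}\big(f(c(y(t),t),b)-z\big)\,dt\Big\|,$$
with the supremum over all $s$ and all solutions. This quantity is subadditive in $T$, and it is continuous in $(b,z)$ by Gronwall's inequality. Hence $D=\lim_{T\to\infty}D_T/T=\inf_TD_T/T$ exists. It is 1-Lipschitz in $z$.

For a probability measure $\mu$, let
$$\mathcal K=\Big\{h\in L^2(\mu;\mathbb R^n):\ \inf_c\int D(c,b,h(b))\,d\mu=0\Big\},$$
with the infimum over patterns. This set is closed, is bounded by $\max\|f\|$, and contains $f(c,\cdot)$ for each constant $c$.

*Step 1: mixing two patterns.* Let $h_0,h_1\in\mathcal K$, let $\theta:\mathbb R^n\to[0,1]$ be Lipschitz, and put $v=h_0+\theta(y,t)(h_1-h_0)$. Given a measurable $h$, let $E_T(b)$ be the supremum of the distances from $h(b)$ to the means of $v$, over intervals of length $T$, along solutions of $dy/dt=\bar v$. We claim that $h\in\mathcal K$ if $E_T\to0$ almost everywhere.

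Take patterns $c_0,c_1$, and put $\epsilon(b)=\sum_{i=0}^1D(c_i,b,h_i(b))$. Let $\omega_N$ be the truncation to $[0,1]$ of
$$N\big[\theta(y/N^2,t/N^2)-2\,\mathrm{dist}(t/N,\mathbb Z)\big],$$
and set $c^N=(1-\omega_N)c_0+\omega_Nc_1$.

Along a solution, the value of $\theta$ in this formula changes by $O(1/N)$ during a period $[jN,(j+1)N]$. So $c^N=c_1$ on two subintervals of total length $\theta N-O(1)$, and $c^N=c_0$ on a subinterval of length $(1-\theta)N-O(1)$. For fixed $b$, the mean of $f$ over the period is therefore within $\epsilon(b)+o(1)$ of $v$, uniformly over solutions and periods.

Rescale $y$ and $t$ by $N^2$ and apply Gronwall's inequality on intervals of length $T$. We obtain
$$\limsup_{N\to\infty}D(c^N,b,h(b))\le E_T(b)+K_T\,\epsilon(b),$$
where $K_T$ depends only on $T$, $\theta$ and $\max\|f\|$. Integrate using the reverse Fatou lemma. Choose first $T$ large, and then $c_0,c_1$ with $\int\epsilon\,d\mu$ small. The claim follows. Constant $\theta$ shows that $\mathcal K$ is convex.

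*Step 2: captures.* Let $H=\{z:\xi^\top z=\xi_0\}$, and assume that $q_i=\xi^\top\bar h_i-\xi_0$ is nonzero almost everywhere for $i=0,1$. Let $\vartheta$ be a 1-periodic Lipschitz function onto $[0,1]$ that vanishes outside an interval of length $\delta$ in each period. Use $\theta=\vartheta(\zeta)$, where $\zeta=\xi^\top y-\xi_0t$. Then
$$d\zeta/dt=(1-\vartheta(\zeta))q_0+\vartheta(\zeta)q_1.$$

If $q_0q_1<0$, this equation has an equilibrium in every period, so $\zeta$ varies by at most one. The means of $v$ then converge uniformly to the capture point. If $q_0q_1>0$, then $\zeta$ is periodic modulo one, and the means of $\theta$ converge uniformly to a number that tends to zero with $\delta$. By Step 1 and the limit $\delta\to0$, $\mathcal K$ is closed under captures.

*Step 3: from almost every plant to every plant.* Let
$$G_T(c,b)=\frac1T\sup\int_s^{s+T}f_{(n)}\,dt,$$
with the same supremum as before. It is continuous in $b$.

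Suppose no finite convex combination of the functions $G_T(c,\cdot)$ is negative on all of $X$. The Hahn–Banach theorem then gives a probability measure $\mu$ with $\int G_T(c,b)\,d\mu\ge0$ for all patterns $c$ and all $T$. For this $\mu$, Lemma 1 gives $h\in\mathcal K$ with $\int h_{(n)}d\mu<0$. This contradicts $G_T\le h_{(n)}+D_T(c,b,h(b))/T$.

Thus some convex combination satisfies $\sum_ia_iG_{T_i}(c_i,\cdot)\le-\gamma<0$. Use the patterns $c_i$ cyclically on $t$-intervals of lengths $a_iN$, interpolating across gaps of unit length. Each full cycle contributes at most $-\gamma N+O(1)$, uniformly in $b$. Fix $N$ so that this is negative. The at most two incomplete cycles contribute a bounded amount, which proves (4). ∎

We now return to (1). Let $M$ be the compact manifold obtained from $\mathbb R^n\setminus\{0\}$ by identifying $\sigma$ with $2\sigma$. Functions on $M$ are viewed as functions of $\sigma$ invariant under doubling. Put $Z=M\times\hat{\mathcal B}$. A map is *regular* if it is smooth in all variables other than $B$, and the map and all these derivatives are jointly continuous.

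A *candidate* is a function $V=\|\sigma\|\phi(\sigma,B)$ with $\phi$ regular on $Z$. Its gradient $\nabla V$ with respect to $\sigma$ is a function on $Z$. Distances between candidates are measured by $\sup|V-V'|/\|\sigma\|$. We say that $V$ *certifies* a continuous map $k:Z\to\mathbb R^m$ if
$$\nabla V^\top Bk+1<0\quad\text{on }Z.\tag{5}$$

The next lemma removes the common direction $e$ from Lemma 2 and allows dependence on the state. It is essential that its radius $r$ does not depend on $V$.

**Lemma 3.** *Given $0<w_-\le w_+$ and $\alpha\in(0,1)$, there is $r=r(n,w_-,w_+,\alpha)>0$ with the following property. Let $G:M\times C\times\hat{\mathcal B}\to\mathbb R^m$ be regular, and let $V$ be a candidate. Put $F=BG$ and $\psi=\nabla V^\top F+1$. Assume that:*

1. *$w_-\le\|F\|\le w_+$ and $\operatorname{diam}F(\sigma,C,B)\le r$;*
2. *$F(\sigma,\cdot,\cdot)$ satisfies (S1) and (S2) for every $\sigma$;*
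3. *$\min_c\psi<-\alpha P$ and $\max_c\psi\le P$ for some continuous $P:Z\to(0,\infty)$.*

*Then every neighborhood of $V$ contains a candidate that certifies $G(\sigma,c(\sigma),B)$ for some smooth $c:M\to C$.*

*Proof.* We use the equation $\sigma'=\|\sigma\|F$, which is well defined on $M$.

*Step 1: choice of $r$.* Fix a smooth embedding $\iota:M\to\mathbb R^d$ and put $J(\sigma)=\|\sigma\|D\iota(\sigma)$. Scale $\iota$ so that $j_0\le\|Jw\|\le1$ whenever $w_-\le\|w\|\le w_+$, for some $j_0>0$. Let $\eta=\alpha/30$.

Cover the torus $\mathbb R^d/4\mathbb Z^d$ by open balls $D_1,\dots,D_Q$ of diameter at most $\eta j_0/n$. Let $\mathcal S$ be the union of their boundaries. Consider straight motions on the torus with duration one and constant speed in $[j_0,1]$. Each spends time at most $\eta/n$ in any one ball, and meets $\mathcal S$ only finitely often.

The time spent at distance at most $2s$ from $\mathcal S$ is upper semicontinuous in the motion, and decreases to zero with $s$. By Dini's argument, we can fix $s\in(0,1/4)$ so that this time is at most $\eta$ for all motions. The remaining times form at most $2Q+1$ intervals.

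Choose unit vectors $e_1,\dots,e_Q\in\mathbb R^n$, any $n$ of which are independent. Choose $0<r\le sw_+/2$ so small that each $w$ with $\|w\|\ge w_-$ satisfies $|e_j^\top w|\le3r$ for fewer than $n$ indices $j$.

*Step 2: local patterns.* Fix $c_0\in C$ and put $w(\sigma,B)=F(\sigma,c_0,B)$. For a point $\sigma_*$ and an index $j$, let
$$X_*=\{B\in\hat{\mathcal B}:|e_j^\top w(\sigma_*,B)|\ge2r\}.$$
Apply Lemma 2 on $X_*$, with $\sigma$ frozen at $\sigma_*$ and $\ell=\psi+\alpha P$. It gives a pattern $c_*$ and a time $T_*$ such that the mean of $\psi$ over any arc of duration $T_*$ is at most $-\frac34\alpha P(\sigma_*,B)$. If $X_*$ is empty, take any pattern.

Now use the input $c_*(\lambda\sigma/\|\sigma_*\|)$ in $\sigma'=\|\sigma\|F$. While $\sigma$ is near $\sigma_*$, the function $x(\tau)=\lambda\sigma(\tau/\lambda)/\|\sigma_*\|$ solves a uniformly small perturbation of the frozen equation. By Gronwall's inequality, there is a small ball $O_*$ about $\sigma_*$, independent of $\lambda>0$, such that
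$$\text{mean of }\psi\ \le\ -\tfrac12\alpha\sup_{O_*}P(\cdot,B)\tag{6}$$
for every $B\in X_*$ and every arc of duration $T_*/\lambda$ in $O_*$.

Shrink $O_*$ so that $B\in X_*$ whenever $|e_j^\top w(\sigma,B)|>3r$ for some $\sigma\in O_*$. For each $j$, retain finitely many of these balls that cover $M$.

*Step 3: patching.* For large $N$, call the components of $\{\sigma\in M:N\iota(\sigma)\notin\mathcal S\}$ *tiles*. Each tile is mapped into some $D_j$, and we call the least such $j$ its color. Tiles have diameter $O(1/N)$. So we can assign to each tile a retained ball $O_*$ of its color that contains every arc of duration $1/N$ meeting the tile. On the tile, put
$$c_N=c_0+\zeta\,\big(c_*(N^2\sigma/\|\sigma_*\|)-c_0\big),\qquad \zeta=\min\{1,\mathrm{dist}(N\iota(\sigma),\mathcal S)/s\},$$
using the representative of $\sigma$ in $O_*$. Outside the tiles put $c_N=c_0$. This map is continuous.

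Consider any solution from $\sigma_0$ and write $P_0=P(\sigma_0,B)$. For $\tau\in[0,1]$, the curve $N\iota(\sigma(\tau/N))$ stays within $r/w_++o(1)\le s$ of the straight motion with the same initial point and velocity $J(\sigma_0)w(\sigma_0,B)$. The error is uniform in $\sigma_0$ and $B$.

Discard the times when that motion is within $2s$ of $\mathcal S$. On each remaining interval, the solution stays in one tile and $\zeta=1$. Discard also the intervals whose color satisfies $|e_j^\top w(\sigma_0,B)|\le3r$. Their total length is at most $\eta$.

The other intervals can be cut into arcs to which (6) applies with $\lambda=N^2$. The remainders have total length $O(1/N)\le\eta$. Throughout the motion, $\psi\le2P_0$. Hence
$$N\int_0^{1/N}\psi\,d\tau\le\big[-\tfrac\alpha2(1-3\eta)+6\eta\big]P_0\le-\tfrac\alpha4\min P.$$
By the Arzelà–Ascoli theorem, the bound $-\frac\alpha8\min P$ holds for a sufficiently close smooth approximation $c:M\to C$ of $c_N$.

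*Step 4: the new candidate.* Let $\Phi_\tau$ be the resulting flow, and evaluate $F$ and $\psi$ at $c=c(\sigma)$. Put
$$\phi(\sigma,B)=\int_0^{1/N}(1-N\tau)\,\psi(\Phi_\tau\sigma,B)\,d\tau,\qquad V'=V+\|\sigma\|\phi.$$
The function $\phi$ is regular and is $O(1/N)$. Integration by parts gives
$$\nabla V'^\top F+1=N\int_0^{1/N}\psi(\Phi_\tau\sigma,B)\,d\tau+\phi\,\frac{\sigma^\top F}{\|\sigma\|}.$$
This is negative for large $N$. ∎

The last lemma replaces a convex combination of inputs by an oscillation along a path. Here the input may depend on $B$.

**Lemma 4.** *Let $\Gamma:Z\times[0,1]\to\mathbb R^m$ and finitely many $s_j,\rho_j:Z\to[0,1]$ be continuous, with $\sum_j\rho_j=1$. Let $I(z)$ be the smallest interval containing those $s_j(z)$ for which $\rho_j(z)>0$. Let $E$ be the closure of*
$$\{(z,s):s\in I(z),\ I(z)\text{ is not a point}\}.$$
*Assume that a regular $\varphi:Z\to\mathbb R/\mathbb Z$ satisfies $\nabla\varphi^\top B\Gamma>0$ on $E$, and that $V$ certifies $\sum_j\rho_j\Gamma(\cdot,s_j)$. Then every neighborhood of $V$ contains a candidate that certifies $\Gamma(z,s(z))$ for some continuous $s(z)\in I(z)$.*

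*Proof.* Extend $\|\sigma\|\nabla\varphi^\top B\Gamma$ from $E$ to a positive continuous function $\omega$ on $Z\times[0,1]$. Put $q=(\nabla V^\top B\Gamma+1)/\omega$.

Let $S(z,\theta)$ be 1-periodic in $\theta$, taking the values $s_j(z)$ on consecutive intervals with lengths proportional to $\rho_j(z)\omega(z,s_j(z))$. By (5), the mean of $q(z,S(z,\theta))$ over a period is negative, uniformly in $z$. Replace $S$ by its average over a short moving window in $\theta$. Then $S$ is jointly continuous, takes values in $I(z)$, and the mean $q_0(z)$ is still negative.

Choose a regular $\Psi(z,\theta)$, periodic in $\theta$, with $|\partial_\theta\Psi-(q(z,S)-q_0)|\le\delta$. For an integer $N$, put
$$s(z)=S(z,N\varphi(z)),\qquad V'=V-\|\sigma\|\Psi(z,N\varphi(z))/N.$$
At each $z$, either $(z,s(z))\in E$ or $q(z,s(z))=q_0(z)$. In both cases,
$$\nabla V'^\top B\Gamma(z,s(z))+1=\omega q_0+O(\delta)+O(1/N).$$
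Take $\delta$ small and then $N$ large. ∎

### B. Control design condition

**Theorem 1.** *Let $n\ge3$, and let $\mathcal B$ be a compact set of full-row-rank matrices. Assume that:*

- **(A1)** *no element of $\mathcal B$ is a negative multiple of another;*
- **(A2)** *$\mathcal N$ is connected;*
- **(A3)** *some continuous $g:\mathbb S\times\hat{\mathcal B}\to\mathcal N$ satisfies $p^\top Bg(p,B)<0$ and is homotopic, within $\mathcal N$, to a map independent of $B$.*

*Then for every $\varepsilon>0$ there is an admissible scale-periodic law such that*
$$T_r(\sigma_0,B)\le(1+\varepsilon)\,T^\star(\sigma_0,B)\quad\text{for all }\sigma_0\in\mathbb R^n,\ B\in\mathcal B.\tag{7}$$

*Proof.* We first build a law that depends on $B$, and then remove this dependence in small steps.

The set $\mathcal O=\mathcal N\cap\mathrm{int}\,\mathcal U$ is open. Since $\mathcal N$ is a connected cone, $\mathcal O$ is connected and $\overline{\mathrm{co}}\,\mathcal O=\mathcal W$. By polynomial approximation on $\mathbb S\times\hat{\mathcal B}$, choose a candidate $V$, positively homogeneous of degree one, such that
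$$T^\star<V<(1+\varepsilon)T^\star.\tag{8}$$
We will modify $V$ finitely many times, always so little that (8) persists.

*Step 1: local inputs.* Euler's identity gives $\nabla V^\top\sigma=V>0$. For a small constant $\gamma>0$, the map
$$k_0=\gamma\,g(\nabla V/\|\nabla V\|,B)$$
takes values in $\mathcal O$ and satisfies $\nabla V^\top Bk_0<0$. Deforming $\nabla V$ linearly to $\sigma/\|\sigma\|$ and using (A3) shows that $k_0$ is homotopic in $\mathcal O$ to a map independent of $B$.

Fix $z_*=(\sigma_*,B_*)$. Some $u\in\mathcal W$ has $B_*u=-\sigma_*/T^\star(z_*)$, so $\nabla V^\top B_*u=-V/T^\star<-1$ at $z_*$. Hence some $u\in\mathcal O$ also satisfies $\nabla V^\top B_*u<-1$.

The closed set $\{v:B_*v\in(-\infty,0]\,B_*k_0(z_*)\}$ lies in a subspace of codimension $n-1\ge2$. It contains neither $k_0(z_*)$ nor $u$. So these two points can be joined in $\mathcal O$ by a path avoiding it. Write the path as $k_0(z_*)+d(s)$, with $s\in[0,1]$ and $d(0)=0$.

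No velocity $B_*(k_0+d(s))$ is zero or opposite to $B_*k_0$. Thus there are a subdivision $0=t_0<\dots<t_I=1$ and vectors $\xi_i$ such that
$$\xi_i^\top B(k_0+d(s))>0\quad\text{for }s\in\{0\}\cup[t_{i-1},t_i]\tag{9}$$
at $z_*$. On the closure of a small neighborhood of $z_*$, inequality (9) persists, $k_0+d(s)\in\mathcal O$, and $\nabla V^\top B(k_0+d(1))<-1$.

Cover $Z$ by finitely many such neighborhoods $O_j$, with paths $d_j$, and take a subordinate partition of unity $\rho_j$. Then $V$ certifies $\sum_j\rho_j(k_0+d_j(1))$.

*Step 2: a $B$-dependent law with values in $\mathcal O$.* Let $\chi_j:Z\to[0,1]$ be continuous, supported in $O_j$, and equal to one on the support of $\rho_j$. Apply Lemma 4 with $\varphi=-\log_2V$ to the polygonal path that visits each $k_0+\chi_jd_j(1)$ and returns to $k_0$ between visits. We obtain a certified map
$$k_0+\sum_j\lambda_j\,d_j(1).$$
The functions $\lambda_j:Z\to[0,1]$ are continuous and supported in $O_j$, and at most one is nonzero at any point.

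We now replace each chord by its path. Fix $j$ and omit this index. Put $d^0=d$, and for $i\ge1$ put
$$d^i(s)=\begin{cases}(s/t_i)\,d(t_i),&s\le t_i,\\ d(s),&s\ge t_i.\end{cases}$$
Initially the $j$-th term is $d^I(\lambda)$. Suppose it is currently $d^i(\lambda)$. Then
$$d^i(\lambda)=(1-\rho)\,d^{i-1}(0)+\rho\,d^{i-1}(\max\{\lambda,t_i\}),\qquad\rho=\min\{1,\lambda/t_i\}.$$

Apply Lemma 4 with $\Gamma(z,s)$ equal to the current map with this term replaced by $d^{i-1}(s)$. The interval $I(z)$ is nontrivial only where $0<\lambda<t_i$. There it equals $[0,t_i]$, and the other terms of the sum vanish. By (9), we may take for $\varphi$ any smooth function on $M$ that agrees with $\xi_i^\top\sigma$ near $\overline{O_j}$. The term becomes $d^{i-1}(\lambda')$, where $\lambda'$ vanishes wherever $\lambda$ did.

After finitely many steps we have a certified map $k=k_0+\sum_jd_j(\lambda_j)$ with values in $\mathcal O$. Scaling the $\lambda_j$ down to zero is a homotopy in $\mathcal O$ from $k$ to $k_0$.

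*Step 3: extension in the parameter.* We use Borsuk's homotopy extension theorem [15]. It states that a map from a closed subset of a metric space into an open subset of $\mathbb R^m$ extends continuously, with the same target, whenever a homotopic map does. Hence $k$ extends to a continuous map $M\times\mathbb R^{n\times m}\to\mathcal O$.

Approximate this extension smoothly on a large compact set. Then compose its matrix argument with a smooth bounded Lipschitz map that fixes $\hat{\mathcal B}$. Since (5) is strict, we obtain a smooth map $\Theta:M\times\mathbb R^{n\times m}\to\mathcal O$ whose restriction to $Z$ is certified. It is $L$-Lipschitz in its second argument for some $L$, and its image is relatively compact in $\mathcal O$.

Choose $\varepsilon_0\in(0,1)$ such that the closed $\varepsilon_0$-neighborhood $\mathcal H$ of this image lies in $\mathcal O$. Then $0<w_-\le\|Bu\|\le w_+$ on $\hat{\mathcal B}\times\mathcal H$ for suitable constants. Let $\beta>0$ be the minimum of $\|B^\top p\|$ over $p\in\mathbb S$ and $B\in\hat{\mathcal B}$. Put
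$$\alpha=\frac{\varepsilon_0\beta}{2L+2}.$$
Take $r$ from Lemma 3, and choose $\delta>0$ with $1/\delta$ an integer and $(2L+2)\delta\le r$.

*Step 4: removal of the parameter.* We claim that for $t=1,1-\delta,\dots,0$ there are smooth maps $Y:M\to\mathbb R^{n\times m}$ and $v:M\to\mathbb R^m$, with $\|v\|\le(1-t)\varepsilon_0$, such that
$$k_t(\sigma,B)=\Theta\big(\sigma,Y(\sigma)+tB\big)+v(\sigma)$$
is certified by a candidate satisfying (8). For $t=1$, take $Y=0$ and $v=0$.

Given the claim for $t>0$, with candidate $V$, define
$$C=\{(Y',v'):\|Y'\|\le\delta,\ \|v'\|\le\varepsilon_0\delta\},$$
$$G=\Theta\big(\sigma,Y+Y'+(t-\delta)B\big)+v+v'.$$
The values of $G$ lie in $\mathcal H$, and $BG(\sigma,C,B)$ has diameter at most $(2L+2)\delta$. So condition 1 of Lemma 3 holds.

Condition (S2) holds because $v'\mapsto Bv'$ is onto and $n\ge3$. Suppose (S1) fails for $B,B'$. The quadratic part in $v'$ of the exterior product of the two velocities then gives $Bv'\wedge B'v'=0$ for all $v'$.

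Let $R$ be a right inverse of $B$. Every nonzero vector is an eigenvector of $B'R$, so $B'R=aI$ for a scalar $a$. For $v_0\in\ker B$, taking $v'=Rx+v_0$ gives $x\wedge B'v_0=0$ for all $x$, so $B'v_0=0$. Hence $B'=aB$. Normalization and (A1) force $B'=B$. Thus condition 2 holds.

For condition 3, put $P=(2L+2)\delta\|\nabla V\|$, which is positive by (5). Since $\|G-k_t\|\le(2L+1)\delta$, we have $\psi\le P$. The choice
$$Y'=\delta B,\qquad v'=-\varepsilon_0\delta\,\frac{B^\top\nabla V}{\|B^\top\nabla V\|}$$
gives $\psi<-\varepsilon_0\delta\beta\|\nabla V\|=-\alpha P$. Lemma 3 now supplies $Y'(\sigma)$ and $v'(\sigma)$ independent of $B$, which proves the claim for $t-\delta$.

At $t=0$ we obtain the scale-periodic law
$$\kappa(\sigma)=\Theta(\sigma,Y(\sigma))+v(\sigma),\qquad\kappa(0)=0.$$
For $B\in\hat{\mathcal B}$, every solution satisfies $\dot V<-1$ outside the origin. By (8), $V$ lies between two positive multiples of $\|\sigma\|$. So the origin is stable, is reached within time $V(\sigma_0,B)$, and cannot be left. Rescaling time by $\|B\|$ gives (7). ∎

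### C. The optimal reaching time and its set of initial conditions

The next theorem solves Problem 1, when $n\ge3$, for the uncertainty class of [1].

**Theorem 2.** *Let $n\ge3$, and let $\mathcal B\subset\mathbb R^{n\times m}$ be compact and convex. An admissible law exists if and only if every $B\in\mathcal B$ has full row rank. In that case:*

1. *Every admissible law satisfies $T_r(\sigma_0,B)\ge T^\star(\sigma_0,B)$ for all $\sigma_0$ and $B$.*
2. *For every $\varepsilon>0$, one admissible scale-periodic law satisfies $T_r(\sigma_0,B)\le(1+\varepsilon)T^\star(\sigma_0,B)$ for all $\sigma_0$ and $B$.*
3. *$T^\star=T^\circ$ if $m=n$, or if $\dim\mathcal B<n$, or if all vertices of $\mathcal U$ lie in $\mathcal N$.*

*Proof.* If $p^\top B=0$ with $p\ne0$, then $p^\top\sigma$ is constant, so the rank condition is necessary. Assume it holds.

Consider an admissible law. If $\mathcal F(\sigma)$ met some $\ker B$ at a point $\sigma\ne0$, that plant would have a constant nonzero solution. Hence $\mathcal F(\sigma)\subset\mathcal U\cap\mathcal N$ for $\sigma\ne0$. A solution that first reaches the origin at time $T$ therefore satisfies $-\sigma_0\in TB\mathcal W$. Since $\mathcal W$ is symmetric, statement 1 follows.

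For statement 2 we verify the assumptions of Theorem 1. Condition (A1) holds, since otherwise $0\in\mathcal B$. For $p\in\mathbb S$, define the convex cone
$$C_p=\{u:p^\top Bu<0\ \text{for all }B\in\mathcal B\}.$$
Separating the origin from the compact convex set $\{B^\top p:B\in\mathcal B\}$ shows that $C_p\ne\emptyset$. Separating it from $\{Bu:B\in\mathcal B\}$ shows that $\mathcal N=\bigcup_pC_p$.

A partition of unity gives a continuous $g(p)\in C_p$, which proves (A3). Every $C_p$ meets the connected set $g(\mathbb S)$, which proves (A2).

For statement 3, note that $\bigcup_B\ker B$ is $\{0\}$ if $m=n$. In general it is contained in the projection of a manifold of dimension $\dim\mathcal B+m-n$, so it is null if $\dim\mathcal B<n$. In these two cases $\mathcal N$ is dense. In all three cases $\mathcal W=\mathcal U$. ∎

For a prescribed time $\rho$, let $\Omega(B)=\{\sigma_0:T_r(\sigma_0,B)\le\rho\}$. The law of Theorem 2 satisfies
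$$\frac{\rho}{1+\varepsilon}\,B\mathcal W\ \subset\ \Omega(B)\ \subset\ \rho\,B\mathcal W\qquad\text{for every }B\in\mathcal B,$$
and the right inclusion holds for every admissible law. Thus $\rho B\mathcal W$ is the exact limit of what memoryless control can guarantee for the plant $B$.

For square plants, convexity can be removed.

**Theorem 3.** *Let $m=n\ge3$, and let $\mathcal B$ be compact. The following are equivalent.*

- **(a)** *An admissible law exists.*
- **(b)** *All $B\in\mathcal B$ are invertible and, for every $\varepsilon>0$, one admissible scale-periodic law satisfies $T_r\le(1+\varepsilon)T^\circ$ for all initial states and all plants.*
- **(c)** *All $B\in\mathcal B$ are invertible, (A1) holds, and the map $(p,B)\mapsto B^{-1}p$ on $\mathbb S\times\hat{\mathcal B}$ is homotopic in $\mathbb R^n\setminus\{0\}$ to a map independent of $B$.*

*Proof.* Under (c), we have $\mathcal N=\mathbb R^n\setminus\{0\}$ and $T^\star=T^\circ$. Theorem 1 with $g=-B^{-1}p$ gives (b), and (b) implies (a).

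Assume (a). Invertibility follows as in Theorem 2. Let $u_\delta$ be a mollification of $\mathrm{sat}\circ\kappa$, let $\Phi^B_t$ be the flow of $Bu_\delta$, and let $D$ be the closed unit ball.

We use two standard consequences of the compactness of solution sets [14]. First, global asymptotic stability implies uniform attraction on compact sets. Second, as $\delta\to0$ and $B\to B_*$, solutions of the mollified equations from $D$ accumulate, on bounded time intervals, only at Filippov solutions for $B_*$.

For each $B_*\in\hat{\mathcal B}$, there is therefore $T_*>0$ such that $\Phi^B_t(D)\subset\mathrm{int}\,D$ for $t\in[T_*,2T_*]$, all nearby $B$ and all small $\delta$. Iteration extends this to $t\ge T_*$. By compactness, we can fix $\delta$ and $T$ such that
$$\Phi^B_t(D)\subset\mathrm{int}\,D\quad\text{for all }t\ge T,\ B\in\hat{\mathcal B}.\tag{10}$$
Since $\Phi_T^{-B}$ is the inverse of $\Phi_T^B$, (10) cannot hold for both $B$ and $-B$. This proves (A1).

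By (10), no $p\in\mathbb S$ is a fixed point of any $\Phi_t^B$ with $t>0$. So $(\Phi_t^B(p)-p)/t$, for $0\le t\le T$, is a nonvanishing homotopy that starts at $Bu_\delta(p)$. Continue it by $(s\Phi_T^B(p)-p)/T$, with $s$ decreasing from one to zero. Multiplication by $-TB^{-1}$ gives the homotopy required in (c). ∎

**Remark 1.** The homotopy in (c) exists if, for some matrix $K$, no $BK$ has an eigenvalue in $[0,\infty)$. Indeed, $(1-s)B-sK^{-1}$ is then invertible for $s\in[0,1]$. Under (A1), the Hurwitz condition, which excludes a half-plane, is thus relaxed to the exclusion of a ray. The homotopy also exists for every finite set of invertible matrices whose determinants have the same sign, since they lie in one path component of the invertible matrices.

**Remark 2.** Theorem 3 fails for $n=2$. The rotations by $0$ and $\pm2\pi/3$ satisfy (c). Suppose they had an admissible scale-periodic law. Lift it by the complex logarithm to a nonvanishing field $f$ on $\mathbb C$. Let $\gamma_j$, $j=0,1,2,3$, be the forward orbits of $e^{\mathrm ij\pi/3}f$ from a common point. The real part tends to $-\infty$ along $\gamma_0$ and $\gamma_2$. It tends to $+\infty$ along $\gamma_1$ and $\gamma_3$, which are time-reversed closed-loop orbits.

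These curves are simple and never meet again. A closed orbit would enclose a zero of $f$, and a simple loop made of two transversal arcs would have total turning $0$ instead of $\pm2\pi$. Hence arcs of $\gamma_0$ and $\gamma_2$, joined by a vertical segment far to the left, form a Jordan curve enclosing $\gamma_1$ or $\gamma_3$. This is impossible, since both are unbounded.

## IV. Numerical Results

The values below are computed from the formulas of Section III. No closed-loop simulation is involved.

### A. Example 1: Underwater vehicle

The vehicle of [1] has $n=3$, $m=4$, input bounds equal to $30$, and
$$B(g)=\frac1{290}\begin{bmatrix}\psi_1&\psi_1&\psi_1&\psi_1\\ \psi_1&-\psi_1&-\psi_1&\psi_1\\ -\psi_2&\psi_2&-\psi_2&\psi_2\end{bmatrix}\mathrm{diag}(g_1,1,g_3,1),$$
where $\psi_1=\sqrt2/2$, $\psi_2=0.35$ and $g_1,g_3\in[1/2,1]$. The polytope has dimension two, so $T^\star=T^\circ$.

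Take $\sigma_0=(1,0,0)$ and write $v=\mathrm{diag}(g_1,1,g_3,1)u$. Motion along the first axis requires $v_{(1)}=v_{(2)}$ and $v_{(3)}=v_{(4)}$. Therefore
$$T^\star=\frac{290}{30\sqrt2\,(g_1+g_3)}.$$
Any time bound independent of $g$ exceeds $6.83$ s. By Theorem 2, one memoryless law takes less than $3.42$ s with healthy propellers and less than $6.84$ s with both degraded, without detecting the fault.

### B. Example 2: Unknown spatial orientation

Consider a three-dimensional analogue of the uncalibrated camera in [1]. Let $\mathcal B$ contain all rotations, about any axis, by angles at most $\Delta$. For $\Delta\ge\pi/2$, its convex hull contains the mean of two opposite quarter turns, which is singular. So no design based on an enclosing polytope can succeed.

For every $\Delta<\pi$, however, Remark 1 applies with $K=-I$. Condition (A1) holds because a negative multiple of a rotation of $\mathbb R^3$ has negative determinant. Hence one memoryless law is nearly time-optimal for all these orientations.

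The threshold $\pi$ is exact. For $\mathcal B=SO(3)$, condition (c) would make $R\mapsto R^{-1}p$ null-homotopic for fixed $p$. Its composition with the double cover of $SO(3)$ is a Hopf map, which is not null-homotopic.

### C. Example 3: A strict loss under overactuation

Let $B=[\,I_3\ \ \mathrm{diag}(b)\,]$, with $b\in[-4,4]^3$ and unit input bounds. An input $(v,v')$ belongs to $\mathcal N$ exactly when $|v_{(i)}|>4|v'_{(i)}|$ for some $i$.

Take $b=(4,4,4)$ and $\sigma_0=(1,1,1)$. Then $T^\circ=1/5$. The entries of any vector in $B\mathcal W$ sum to at most $12$. This set contains the permutations of $(2,5,5)$, and hence their mean $(4,4,4)$. So $T^\star=1/4$. Every admissible law is at least $25\%$ slower here than a controller that knows $B$, and this figure is sharp.

## V. Conclusion

For full-row-rank polytopic plants with at least three states, the optimal reaching time of memoryless control under saturation is $T^\star$. One law approaches it for every plant and every initial state simultaneously. For square plants, it equals the time achievable with full knowledge of $B$, and the same holds on every compact set that admits a globally stabilizing memoryless law.

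The proofs use that $B$ is constant. They give no bound on the spatial oscillation of the law or on its tolerance to noise and sampling. Such bounds, a practical synthesis procedure, and the planar case of Theorem 2 are not settled here.
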